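# Minimax estimation of conditional quantile spacings using non-crossing kernel constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differences between conditional quantile functions, called spacings, describe the spread of a response and give the widths of prediction intervals. Liu and Wu (2011) proposed simultaneous non-crossing quantile regression (SNQR), which orders kernel coefficients across levels. They observed that the fitted quantiles share strength and left the asymptotics of the nonlinear estimator open. In this paper, we determine how accurately spacings can be estimated and show that coefficient ordering achieves this accuracy.

We consider a fixed number of levels and $d$ covariates. The quantile functions, and the conditional densities along them, have Hölder smoothness $\alpha$. The spacings have smoothness $\beta\ge\alpha$. The conditional density is Lipschitz in the response and bounded away from zero at the quantiles. Up to logarithmic factors, the minimax $L_2$ rate for the spacings is
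$$n^{-\beta/(2\beta+d)}+n^{-2\alpha/(2\alpha+d)}.$$
SNQR with a piecewise polynomial kernel, tuned to $\alpha$ and $\beta$, attains this rate up to a logarithm. Without the ordering, the same estimator can have spacing error of order $n^{-\alpha/(2\alpha+d)}$. For periodic models with $d/2<\alpha<\beta<\infty$, suitably tuned SNQR with the periodic Gaussian kernel attains the minimax rate with no logarithmic loss. As a consequence, in homoscedastic regression with a Lipschitz error density, the interquartile range of the error is root-$n$ estimable if $\alpha>d/2$ and is not if $\alpha<d/2$.

**Keywords:** information percolation; interquantile range; kernel; leave-one-out stability; minimax rate; multiple quantile regression; non-crossing

## 1. Introduction

Quantile regression (QR), due to Koenker and Bassett (1978), is usually carried out at several levels. What several quantile functions add to a single one is contained in their differences. These spacings measure heteroscedasticity and skewness, and they are often much simpler than the quantile functions themselves. A rough trend with a slowly changing spread is a typical case. One would then hope to learn the trend from all levels together and to estimate the spacings as if the trend were known.

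The literature on multiple QR has concentrated on preventing crossing. He (1997) used a location-scale model, and Takeuchi, Le, Sears and Smola (2006) constrained the fits at the data points. Bondell, Reich and Wang (2010) constrained them over a domain, and Chernozhukov, Fernández-Val and Galichon (2010) sorted them. In regular models, the last two estimators are first-order equivalent to individual estimation.

Liu and Wu (2011) expanded every quantile function in a non-negative kernel and ordered the coefficients. Their simulations showed clear gains, which they attributed to sharing of strength, as in composite QR (Zou and Yuan 2008). Their theory covered linear models and gave the same limit as individual estimation. They posed the nonlinear case as an open problem.

Later work supports their explanation. Szendrei, Bhattacharjee and Schaffer (2024) interpreted linear non-crossing constraints as fused shrinkage. Shen, Jiao, Lin, Horowitz and Huang (2022) and Tang, Shen, Lin and Huang (2022) proved error bounds for non-crossing neural networks, and Luo, Wu and Wu (2026) reported numerical gains from joint fitting. To our knowledge, it has not been shown that such constraints improve a nonparametric rate, and the best possible rate for spacings has not been determined.

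The corresponding question for variances has a long history. For $d=1$, Hall and Carroll (1989) obtained the rate $n^{-\beta/(2\beta+1)}+n^{-2\alpha/(2\alpha+1)}$ for a $\beta$-smooth variance function with an $\alpha$-smooth mean. Wang, Brown, Cai and Levine (2008) showed that this rate is not optimal, and Shen, Gao, Witten and Han (2020) found the optimal rate for random designs. Root-$n$ estimation of the error distribution has been established under sufficient smoothness (Akritas and Van Keilegom 2001; Müller, Schick and Wefelmeyer 2009).

In this paper, we prove that the Hall–Carroll rate is, up to logarithms, the minimax rate for quantile spacings when the conditional density is Lipschitz. This holds in every dimension, under Conditions A–C below, and SNQR with a suitable kernel attains the rate. The reason is that coefficient ordering is much stronger than non-crossing. The component common to all levels can use the whole linear span of the kernel. The spacings can use only non-negative combinations, which cannot produce fine detail by cancellation.

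To illustrate, let $d=1$ and $Y=m(X)+\epsilon$, where $m$ has smoothness $1/3$ and $\epsilon$ is independent of $X$ with a Lipschitz density. Each quantile function can be estimated at the rate $n^{-1/5}$. Differences of the individual fits studied below can be just as inaccurate. After the coefficients are ordered, the spacings converge at the rate $n^{-2/5}$, up to a logarithm. No estimator has a better exponent, although under moment conditions the variance of $\epsilon$ is root-$n$ estimable here (Shen et al. 2020).

Section 2 describes the estimator and two kernels. Section 3 gives the upper and lower bounds, and Section 4 discusses their limitations. All proofs are in the appendix.

## 2. Methodology

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$. Fix $K\ge2$, levels $0<\tau_1<\cdots<\tau_K<1$ and weights $W_k>0$. Denote the conditional $\tau_k$th quantile function by $f_k$ and the spacings by
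$$g_k=f_{k+1}-f_k,\qquad k=1,\ldots,K-1.$$

Let $\rho_\tau(z)=z\{\tau-1(z<0)\}$. For a non-negative positive semidefinite kernel $\mathcal K$ with Gram matrix $\mathbf K$, the SNQR estimator of Liu and Wu (2011) solves
$$\min\ \sum_{k=1}^KW_k\sum_{i=1}^n\rho_{\tau_k}\Big(y_i-b_k-\sum_{j=1}^nw_{kj}\mathcal K(x_j,x_i)\Big)+\lambda\sum_{k=1}^Kw_k^{\rm T}\mathbf Kw_k, \tag{1}$$
$$\text{subject to}\quad b_k\le b_{k+1},\quad w_{kj}\le w_{k+1,j}\quad\text{for all }j\text{ and }k<K. \tag{2}$$
For any measurable choice of solution, write $\hat f_k=\hat b_k+\sum_j\hat w_{kj}\mathcal K(x_j,\cdot)$ and $\hat g_k=\hat f_{k+1}-\hat f_k$. Constraint (2) places every $\hat g_k$ in the cone
$$\mathcal C=\Big\{b+\sum_jw_j\mathcal K(x_j,\cdot):b\ge0,\ w_j\ge0\Big\}.$$
In particular, the fitted functions never cross.

Let $0<\alpha<\infty$ and $\alpha\le\beta\le\infty$, where $\beta=\infty$ will stand for constant spacings. Define
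$$\delta_n=n^{-\alpha/(2\alpha+d)},\qquad r_n=n^{-\beta/(2\beta+d)},$$
$$J=\lceil n^{1/(2\beta+d)}\rceil,\qquad N=J\lceil n^{1/(2\alpha+d)}/J\rceil .$$
For $\beta=\infty$, this means $r_n=n^{-1/2}$ and $J=1$. In both constructions below, the cone resolves detail at scale $1/J$, while the common component resolves detail at scale $1/N$.

### 2.1. *Piecewise polynomial kernel*

For an integer $q\ge1$, let $P_0=1,P_1,P_2,\ldots$ be an orthonormal basis of the polynomials of degree at most $q$ on the unit cube. Choose $c_q>0$ so small that
$$R_q(x,z)=1+c_q\sum_{a\ge1}P_a(x)P_a(z)$$
takes values in $[1/2,3/2]$.

Divide $[0,1]^d$ into $J^d$ equal cubes. If $x$ and $z$ lie in the same cube, let $R_{J,q}(x,z)$ be $R_q$ evaluated in the rescaled coordinates of that cube. Otherwise let it be zero. Fix $q\ge\alpha$, with $q\ge\beta$ if $\beta$ is finite, and take
$$\mathcal K=R_{J,q}+n^{-1}R_{N,2q},\qquad\lambda=0. \tag{3}$$
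This kernel is non-negative, positive semidefinite and piecewise continuous. Problem (1)–(2) is then a linear program. The factor $n^{-1}$ has no effect on the unconstrained fits and acts only through (2).

### 2.2. *Gaussian kernel*

For periodic covariates, we use the periodic Gaussian kernel
$$\mathcal K(x,z)=\frac{\pi^{d/2}}{h^d}\sum_{l\in\mathbb Z^d}e^{-\pi^2|x-z-l|^2/h^2}=\sum_{j\in\mathbb Z^d}e^{-h^2|j|^2}e^{2\pi\mathrm i\,j\cdot(x-z)}. \tag{4}$$
For $d/2<\alpha<\beta<\infty$, put $\gamma=\min\{1,(\beta-d/2)/2\}$ and choose
$$h^2=\frac{\gamma\log J}{2J^2},\qquad\lambda=e^{-h^2N^2}. \tag{5}$$
Thus the two usual tuning parameters have separate roles. The bandwidth smooths the spacings, and the penalty smooths the common component.

## 3. Theoretical properties

Let $\|\cdot\|_2$ be the norm of $L_2([0,1]^d)$. The Hölder norm $\|\cdot\|_{C^\alpha}$ controls the derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder constant, with exponent $\alpha-\lceil\alpha\rceil+1$, of the highest ones. For a constant $A$, we assume the following.

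*Condition A:* The density $p_X$ of $X$ lies between $1/A$ and $A$.

*Condition B:* The conditional density $p(y|x)$ is at most $A$ and is $A$-Lipschitz in $y$. Moreover, $p_k(x):=p(f_k(x)|x)\ge1/A$ for all $k$ and $x$.

*Condition C:* $\|f_1\|_{C^\alpha}\le A$, $\|p_k\|_{C^\alpha}\le A$ and $\|g_k\|_{C^\beta}\le A$ for all $k$. When $\beta=\infty$, each $g_k$ is a constant not exceeding $A$.

Denote this class by $\mathcal P$. Let $\mathcal P_{\rm per}$ be the subclass in which the $f_k$ and $p_k$ are periodic and Condition C holds on the torus. For example, the model $Y=m(X)+\sigma(X)\epsilon$ satisfies Conditions B and C for some $A$ if $m\in C^\alpha$, $\sigma\in C^\beta$ is positive, and $\epsilon$ is independent of $X$ with a positive Lipschitz density. No location-scale structure is required in general.

### 3.1. *Convergence rates of constrained and unconstrained QR*

**THEOREM 1** *Let $0<\alpha\le\beta\le\infty$ with $\alpha$ finite. Uniformly over $\mathcal P$, SNQR with (3) satisfies*
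$$\max_k\|\hat f_k-f_k\|_\infty=O_p(\delta_n\sqrt{\log n}),\qquad\max_k\|\hat g_k-g_k\|_2=O_p(r_n+\delta_n^2\log n).$$

The first bound is minimax up to a logarithmic factor, already for Gaussian errors (Stone 1982). The second shows that the error in the common component enters the spacings only through its square.

Kernel (3) was designed for this purpose. The next theorem shows that the Gaussian kernel has the same effect.

**THEOREM 2** *Let $d/2<\alpha<\beta<\infty$. Uniformly over $\mathcal P_{\rm per}$, SNQR with (4) and (5) satisfies*
$$\max_k\|\hat f_k-f_k\|_2=O_p(\delta_n\log n),\qquad\max_k\|\hat g_k-g_k\|_2=O_p(r_n).$$

The main difficulty in both theorems is that the check function is not smooth. The usual uniform Bahadur argument leaves a remainder of order $\delta_n^{3/2}$, which is too large. Galvao, Gu and Volgushev (2020) overcame a similar obstacle in panel QR with fixed effects. Here we show that deleting one response changes the constrained fit by at most $\delta_n^2$, up to logarithms, in the supremum norm. We then use a leave-two-out calculation of the kind used in algorithmic stability (Bousquet and Elisseeff 2002).

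The gain in Theorem 1 is due to (2), and non-crossing alone does not produce it.

**PROPOSITION 1** *Let $X$ be uniform and let $Y\sim N(0,1)$ be independent of $X$. Let $\tilde f_k$ solve (1) with (3) but without (2). For some $c>0$, with probability tending to one, the $\tilde f_k$ do not cross and*
$$\|\tilde f_2-\tilde f_1-g_1\|_2\ge c\delta_n .$$

On this event, sorting the individual fits changes nothing, and neither does imposing the exact pointwise non-crossing constraint. Coefficient ordering improves their spacing error by a power of $n$ whenever $\beta>\alpha$.

### 3.2. *Minimax optimality*

**THEOREM 3** *Let $0<\alpha\le\beta\le\infty$ with $\alpha$ finite, and let $A$ be sufficiently large. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde g}\ \sup_{P\in\mathcal P_{\rm per}}P\Big\{\|\tilde g-g_1\|_2\ge c\Big(r_n+\frac{\delta_n^2}{(\log n)^3}\Big)\Big\}\ge\frac14,$$
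*where the infimum is over all estimators. The lower bound $c\delta_n^2/(\log n)^3$ holds even if $X$ is known to be uniform and $Y=m(X)+\epsilon$ with $\epsilon$ independent of $X$.*

Theorems 1 and 3 identify the minimax exponent as
$$\min\Big\{\frac{\beta}{2\beta+d},\ \frac{2\alpha}{2\alpha+d}\Big\}.$$
When the first term is strictly smaller, the roughness of the common component costs nothing in the rate, and Theorem 1 is sharp with no logarithmic loss. Theorem 2 is sharp throughout its range.

The lower bound places a small ripple on the error density, with wavelength and amplitude slightly below $\delta_n$. Reversing its sign moves a spacing by almost $\delta_n^2$. The sign cannot be read locally, because the regression function is not known to within one wavelength. The ripple is also too weak to be followed from one neighbourhood to the next. We prove this by the information-percolation method of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020).

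Taking $\beta=\infty$ and the levels $1/4$ and $3/4$ gives the following consequence.

**COROLLARY 1** *Consider $Y=m(X)+\epsilon$, with $\epsilon$ independent of $X$, under Conditions A–C at the two quartiles and with $A$ sufficiently large. The interquartile range of $\epsilon$ can be estimated uniformly at the rate $n^{-1/2}$ if $\alpha>d/2$. No estimator achieves this rate uniformly if $\alpha<d/2$.*

For $d=1$, the corresponding threshold for the variance is $\alpha=1/4$ (Shen et al. 2020). The two most common measures of spread therefore have different thresholds.

### 3.3. *The Gaussian kernel at a boundary*

Non-negative kernel expansions are known to have limited approximation power (Marteau-Ferey, Bach and Rudi 2020). On an interval, there is an obstruction that no bandwidth removes. This is our reason for stating Theorem 2 for periodic models.

**PROPOSITION 2** *Let $g$ be continuous on $[0,1]$ with $g'(0)<0$. There is $c>0$ such that*
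$$\sup_{x\in[0,1]}\Big|b+\sum_{j=1}^nw_je^{-(x-x_j)^2/h^2}-g(x)\Big|\ge c$$
*for all $n$, $h>0$, $b\ge0$, $w_j\ge0$ and $x_j\in[0,1]$.*

In Example 2 of Liu and Wu (2011), the spacings are proportional to $1+x^2$ on $[-1,1]$. SNQR with the ordinary Gaussian kernel is therefore not uniformly consistent in that example under any tuning. Kernel (3) has no such defect.

## 4. Discussion

In this paper, we have found the minimax exponent for conditional quantile spacings under Conditions A–C and shown that ordered kernel coefficients attain it. The constraints share strength because they are sufficient, and far from necessary, for non-crossing.

Several questions remain. The bounds differ by a logarithmic factor when the second term of the rate dominates, and Corollary 1 does not decide the case $\alpha=d/2$. Our tuning uses $\alpha$ and $\beta$, and we have not analysed data-driven choices or a growing number of levels. We do not know whether the Gaussian kernel remains optimal for $\alpha\le d/2$. Finally, the rate may change if $p(y|x)$ is smoother in $y$ or if the functions $p_k$ are rougher in $x$.

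## Appendix

Throughout, $n$ is large. The constants $c,C$ depend only on $d,\alpha,\beta,A$, the levels, the weights and the fixed constants of the kernel. We write $\mathbb P_n$ for the average over $i$ and $\|\cdot\|_n$ for the empirical $L_2$ norm. For a vector of functions, $|\cdot|$ is the pointwise Euclidean norm. Let $F_i$ be the conditional distribution function of $y_i$, and put
$$M=n/N^d\asymp\delta_n^{-2},\qquad\Delta_k=\hat f_k-f_k,\qquad s_k=f_k-f_1,\qquad\theta_k=\frac{W_kp_k}{\sum_lW_lp_l}.$$
Conditions B and C give $\|\theta_k\|_{C^\alpha}\le C$ and
$$g_k\ge\frac{\tau_{k+1}-\tau_k}{A},\qquad p(y|x)\ge\frac1{2A}\quad\text{if }|y-f_k(x)|\le\frac1{2A^2}. \tag{A1}$$

For a set $I$ of at most two indices, let $\hat f^I$ solve (1)–(2) with the loss terms in $I$ deleted and all $n$ kernel centres retained. We choose it as a measurable function of the design and the remaining responses, with $\hat f^\emptyset=\hat f$.

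For each kernel, we first construct the following objects on a design event whose probability tends to one:

- a grid of *small cubes* of side $\asymp1/N$, each containing $\asymp M$ design points;
- a linear space $\mathcal U$ of dimension $S\asymp J^d\asymp nr_n^2$, on which $\|\cdot\|_n\asymp\|\cdot\|_2$;
- a feasible vector $f^\circ$ that does not depend on the responses;
- non-random functions $\tilde\theta_k$ with $\|\tilde\theta_k-\theta_k\|_\infty\le C\delta_n$.

Put $s_k^\circ=f_k^\circ-f_1^\circ$ and $u_k=\hat f_k-\hat f_1-s_k^\circ$. Given such a design, we show that the following properties hold with conditional probability at least $1-n^{-2}$, for a sequence $\ell_n\ge\log n$.

**(R1)** $\max_I\|\hat f^I-f\|_\infty=o(1)$.

**(R2)** Consider the $k$th components of any two fits $\hat f^I,\hat f^{I'}$. If their difference has supremum norm $T\ge1/n$, its absolute value is at least $T/2$ throughout some small cube. On each small cube, their average is within $1/n$ of a member of a non-random set of at most $e^{C\ell_n}$ functions.

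**(R3)** There are $\tilde u_k\in\mathcal U$ with $\tilde u_1=0$ and $\|u_k-\tilde u_k\|_\infty\le C/n$. With $v=\sum_l\tilde\theta_l\tilde u_l$, the path $\hat f_k-t(u_k-v)$, $0\le t\le1$, is feasible. The derivative of the penalty along this path at $t=0$ is at most one in absolute value.

**LEMMA 1** *In the setting of Theorem 1, the above statements hold with $\ell_n=\log n$. On the same events, $\|s^\circ-s\|_\infty\le Cr_n$ and $\|\Delta\|_\infty\le C\delta_n\sqrt{\log n}$.*

*Proof* Call the cubes of sides $1/J$ and $1/N$ coarse and fine, respectively. Let $\mathcal U$ consist of the piecewise polynomials of degree at most $q$ on the coarse cubes. Let $\mathcal V$ consist of those of degree at most $2q$ on the fine cubes.

*Step 1: the design.* Divide each fine cube into a fixed, sufficiently large number of small cubes. By equivalence of norms on polynomials, any polynomial of degree at most $2q$ on a fine cube has absolute value at least half its supremum throughout one small cube. With probability tending to one, all small cubes contain $\asymp M$ points. Then $\|\cdot\|_n\asymp\|\cdot\|_2$ on $\mathcal V$. In a basis of $\mathcal V$, kernel (3) has a positive definite coefficient matrix. Hence the functions $\mathcal K(x_i,\cdot)$ span $\mathcal V$.

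We also need a positive quadrature rule. On a fine cube $Q$, let $\mathbf P$ be an orthonormal basis of the polynomials of degree at most $3q$ under the uniform distribution, with first entry 1. Bernstein's inequality gives, simultaneously for all $Q$ and with probability tending to one,
$$G_Q:=\sum_{x_i\in Q}\frac{\mathbf P(x_i)\mathbf P(x_i)^{\rm T}}{Mp_X(x_i)}=\mathrm{Id}+o(1).$$
The weights $\omega_i=\mathbf P(x_i)^{\rm T}G_Q^{-1}e_1/\{Mp_X(x_i)\}$ are then positive and satisfy $\sum_{x_i\in Q}\omega_i\mathbf P(x_i)=e_1$. They therefore reproduce the average over $Q$ of every polynomial of degree at most $3q$.

*Step 2: the cone.* Let $B$ be a coarse cube. Let $u\ge0$ be a polynomial of degree at most $q$ on $B$, with average $\bar u$. Take $w_i=(J/N)^d\omega_iu(x_i)$ for $x_i\in B$ and $w_i=0$ otherwise. The resulting element of $\mathcal C$ vanishes outside $B$, and on $B$ it equals
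$$\bar u+c_q(u-\bar u)+O(\|u\|_\infty/n).$$
For $u=1$, it is exactly $\{1+(J/N)^d/n\}1_B$. Thus the intercept in $\mathcal C$ is redundant, and the optimisation separates over the coarse cubes.

If $\beta$ is finite, let $T_B$ be the Taylor polynomial of $g_k$ on $B$, and take $u=\bar T_B+(T_B-\bar T_B)/c_q$. This is positive by (A1), because the oscillation of $T_B$ tends to zero. We obtain $g_k^\circ\in\mathcal C$ with $\|g_k^\circ-g_k\|_\infty\le Cr_n$. If $\beta=\infty$, take $g_k^\circ=g_k$.

Let $f_1^\circ$ and $\tilde\theta_k$ be the piecewise Taylor polynomials of $f_1$ and $\theta_k$ on the fine cubes, and put $f_{k+1}^\circ=f_k^\circ+g_k^\circ$. Then $\|f^\circ-f\|_\infty\le C\delta_n$.

Conversely, let $g\in\mathcal C$. Dropping the second term of (3) from its expansion gives $\tilde g\in\mathcal U$. Since $R_q\ge1/2$ and $R_{2q}\le3/2$,
$$0\le g-\tilde g\le\frac3n\inf_Bg\quad\text{on each coarse cube }B. \tag{A2}$$

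*Step 3: the uniform rate.* Put $\delta=\delta_n\sqrt{\log n}$. For $\psi\in\mathcal V^K$, let $|\psi|_Q=\sup_Q|\psi|$. Let $\Lambda_Q(\psi)$ be $M^{-1}$ times the change in the loss on $Q$ when $f^\circ$ is replaced by $f^\circ+\psi$, with the terms in $I$ deleted. Then
$$\Lambda_Q(\psi)=\int_0^1\frac1M\sum_{x_i\in Q,\ i\notin I}\ \sum_kW_k\psi_k(x_i)\big[1\{y_i\le(f_k^\circ+t\psi_k)(x_i)\}-\tau_k\big]\,dt .$$

Subgraphs of polynomials of degree at most $2q$ form a VC class. Expand the factor $\psi_k(x_i)$ in a polynomial basis and apply the VC inequality to each basis element. With conditional probability at least $1-n^{-2}$, replacing the indicators by their expectations changes $\Lambda_Q(\psi)$ by at most $C\delta|\psi|_Q$, for all $Q$, $\psi$ and $I$. Replacing $f^\circ$ by $f$ in those expectations costs at most $C\delta_n|\psi|_Q$.

By (A1), $\int_0^1z\{F_i(f_k(x_i)+tz)-\tau_k\}dt$ lies between $c\min(z^2,|z|)$ and $Cz^2$. Step 1 now yields
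$$c\min(|\psi|_Q^2,|\psi|_Q)-C\delta^2\le\Lambda_Q(\psi)\le C(|\psi|_Q^2+\delta^2). \tag{A3}$$

Take $\psi=\hat f^I-f^\circ$. Separation over coarse cubes gives $\sum_{Q\subset B}\Lambda_Q(\psi)\le0$. By (A3), $|\psi|_Q\le C\delta$ on at least half of the fine cubes in $B$. In particular, each fitted spacing has bounded infimum on $B$. By (A2), $\psi_k-\psi_1$ is therefore within $C/n$ of a polynomial of degree at most $q$ on $B$. This polynomial is $O(\delta)$ on half of $B$, and hence on all of $B$ by the Remez inequality.

Subtracting $\psi_1$ from all components on a single fine cube preserves feasibility. Consequently,
$$\Lambda_Q(\psi)\le\Lambda_Q\big((\psi_k-\psi_1)_k\big)\le C\delta^2 .$$
By (A3), $|\psi|_Q\le C\delta$ for every $Q$. This proves (R1) and the bound on $\Delta$.

Property (R2) follows from Step 1 and a net of bounded polynomials. Property (R3) follows from (A2), the convexity of $\mathcal C$, and the facts that $v\in\mathcal V$ and $\lambda=0$. ■

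**LEMMA 2** *In the setting of Theorem 2, the statements preceding Lemma 1 hold with $\ell_n=(\log n)^{d+1}$. On the same events, $\|\Delta\|_2+\|\Delta\|_n\le C\delta_n\log n$ and $\|u\|_\infty\le C\sqrt S\|u\|_n$ for $u\in\mathcal U$. Moreover,*
$$\|s^\circ-s\|_2+\|s^\circ-s\|_n=O_p(r_n).$$

*Proof* Write $u[j]$ for Fourier coefficients. The kernel's Hilbert space $\mathcal H$ has squared norm $\sum_je^{h^2|j|^2}|u[j]|^2$. We enlarge the feasible set by allowing any element of $\mathcal H$ to be added to all $K$ functions. This does not change the minimisers, because a component orthogonal to all $\mathcal K(x_i,\cdot)$ leaves the loss unchanged and increases the penalty.

Let $\mathcal T_R$ be the real trigonometric polynomials with frequencies $|j|\le R$. They satisfy $\|u\|_\infty\le CR^{d/2}\|u\|_2$. With probability tending to one, the matrix Chernoff inequality gives $\|\cdot\|_n\asymp\|\cdot\|_2$ on $\mathcal T_{2N}$, and the scalar one gives the required counts in the small cubes. Since $\beta>\alpha$, we have $h^2N^2\ge n^c$.

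*Step 1: the cone.* Every $g\in\mathcal C$ satisfies $|g[j]|\le e^{-h^2|j|^2}\int g$. By (5), for a large constant $C_1$,
$$g\text{ is within }n^{-1}\textstyle\int g\text{ of }\mathcal U:=\mathcal T_{C_1J}\text{ in the supremum norm.} \tag{A4}$$

To approximate a true spacing $g=g_k$, we deconvolve it, as is done for positive mixtures by Kruijer, Rousseau and van der Vaart (2010). A smooth Fourier cut-off gives $g^J\in\mathcal T_J$ with $\|g^J-g\|_\infty\le CJ^{-\beta}$ and $|g^J[j]|\le|g[j]|$. Define $\mu\in\mathcal T_J$ by $\mu[j]=e^{h^2|j|^2}g^J[j]$.

Since $\gamma<\beta-d/2$, the Cauchy–Schwarz inequality gives $\sum_j|j|^\gamma|g[j]|\le C$. For $|j|\le J$, convexity gives
$$e^{h^2|j|^2}-1\le(|j|/J)^2e^{h^2J^2}\le|j|^\gamma J^{-\gamma/2}.$$
Thus $\|\mu-g\|_\infty=o(1)$, and $\mu$ is bounded and positive by (A1). Set
$$g_k^\circ=\frac1n\sum_i\frac{\mu(x_i)}{p_X(x_i)}\mathcal K(x_i,\cdot)\in\mathcal C .$$
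Its expectation is $g^J$, and $E\|g_k^\circ-g^J\|_2^2\le C/(nh^d)\le Cr_n^2$. Together with (A4) and the equivalence of norms, this proves the claim about $s^\circ-s$.

Include $\|g_k^\circ-g^J\|_2\le r_n\log n$ in the design event. Choose $f_1^\circ,\tilde\theta_k\in\mathcal T_{N/4}$ within $C\delta_n$ of $f_1,\theta_k$, and put $f_{k+1}^\circ=f_k^\circ+g_k^\circ$, with zero intercepts. Then $\|f^\circ-f\|_2+\|f^\circ-f\|_n\le C\delta_n$. Also $\|f^\circ-f\|_\infty=o(1)$, since $\sqrt S\,r_n\log n\to0$. The penalty at $f^\circ$ is at most $C\lambda(e^{h^2N^2/16}+h^{-d})\le1$.

*Step 2: the rate.* Put $\varepsilon_n=\delta_n\log n$. Move from $f^\circ$ towards $\hat f^I$. Stop at the first point $f^\circ+\psi$ with $\|\psi\|_2=\varepsilon_n$, or at $\hat f^I$ if there is none. By convexity, the objective there is no larger than at $f^\circ$. The penalty there is therefore at most $1+Cn\|\psi\|_\infty$.

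Since $\sum_{|j|>2N}e^{-h^2|j|^2}\le Ch^{-d}e^{-3h^2N^2}$, the Cauchy–Schwarz inequality gives
$$\sum_{|j|>2N}|\psi[j]|\le Ch^{-d/2}e^{-h^2N^2}(1+n\|\psi\|_\infty)^{1/2}.$$
The remaining part of $\psi$ has supremum norm at most $CN^{d/2}\varepsilon_n$, which tends to zero because $\alpha>d/2$. Hence $\|\psi\|_\infty=o(1)$, and $\psi$ is within $n^{-2}$ of $\mathcal T_{2N}^K$.

By Hoeffding's inequality, the centred average loss difference has sub-Gaussian increments for the metric $C\|\cdot\|_n/\sqrt n$. By Dudley's bound, its supremum over the ball of radius $\varepsilon_n$ in $\mathcal T_{2N}^K$ is at most $C\varepsilon_n\delta_n$, with conditional probability at least $1-n^{-2}$. Deleting two terms changes the average by $O(1/n)$. Using (A1) for the mean, we obtain
$$0\ge c\|\psi\|_2^2-C\delta_n^2-C\varepsilon_n\delta_n-C/n .$$
Thus $\|\psi\|_2<\varepsilon_n$, so the stopping point is $\hat f^I$. This proves (R1) and the bounds on $\Delta$. It also shows that the penalty at $\hat f$ is at most $Cn$.

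*Step 3: (R2) and (R3).* Every fit is within $Cn^{-2}$ of a bounded element of $\mathcal T_{2N}^K$. By Bernstein's inequality for trigonometric polynomials, derivatives of order $m$ in $\mathcal T_{2N}$ are bounded by $(CN)^m$ times the supremum norm. The case $m=1$ gives the first part of (R2), provided that the small cubes have side a sufficiently small multiple of $1/N$.

On each small cube, the Taylor polynomial of degree $\lceil\log n\rceil$ has error $o(1/n)$. In rescaled coordinates, it has $O((\log n)^d)$ bounded coefficients. Rounding them to multiples of $n^{-2}$ gives the second part of (R2).

The functions $\tilde u_k$ are supplied by (A4). The path in (R3) is feasible because $\mathcal C$ is convex and $v\in\mathcal T_{N/2}\subset\mathcal H$. The coefficients of each fitted spacing are non-negative with bounded sum. Hence the penalised part of $u_k-v$ has $\mathcal H$-norm at most $C(h^{-d/2}+e^{h^2N^2/8})$. The derivative of the penalty is bounded by $C\sqrt{n\lambda}$ times this quantity, and the product tends to zero. ■

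The next two lemmas apply to both kernels. Probabilities and expectations are conditional on a design in the event constructed above.

**LEMMA 3** *Let $t_n=C_0\ell_n/M$ for a sufficiently large constant $C_0$. With probability at least $1-2n^{-2}$,*
$$\max_k\|\hat f_k^I-\hat f_k^{I\cup\{i\}}\|_\infty\le t_n\quad\text{whenever }|I\cup\{i\}|\le2 .$$

*Proof* Fix a small cube, a level $k$, and a member $\pi$ of the set in (R2) that is within $1/(4A^2)$ of $f_k$ on that cube. Count the observations in the cube with $|y_j-\pi(x_j)|\le t_n/16$. By (A1), this count is a sum of independent indicators with mean at least $cC_0\ell_n$. For large $C_0$, Chernoff's inequality and a union bound show that all such counts are at least $\ell_n$, with probability at least $1-n^{-2}$. We work on this event and on (R1)–(R2).

Let $I'=I\cup\{i\}$, and suppose that $T=\max_k\|\hat f_k^I-\hat f_k^{I'}\|_\infty>t_n$. Let $\bar f$ be the average of the two fits, and let $\mathcal L$ be objective (1) with the terms in $I'$ deleted. The optimality of $\hat f^{I'}$, followed by that of $\hat f^I$, gives
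$$\mathcal L(\hat f^I)+\mathcal L(\hat f^{I'})-2\mathcal L(\bar f)\le\mathcal L(\hat f^I)-\mathcal L(\hat f^{I'})\le T\sum_kW_k. \tag{A5}$$
By convexity, every term of $\mathcal L$ contributes non-negatively to the left-hand side. The loss term $(j,k)$ contributes exactly
$$W_k\Big(\tfrac12|\hat f_k^I(x_j)-\hat f_k^{I'}(x_j)|-|y_j-\bar f_k(x_j)|\Big)_+ .$$
Take the level attaining $T$ and the small cube given by (R2). At least $\ell_n-2$ undeleted observations in this cube satisfy $|y_j-\bar f_k(x_j)|\le t_n/16+1/n\le T/8$. Each contributes at least $W_kT/8$. Since $\ell_n\to\infty$, this contradicts (A5). ■

**LEMMA 4** *Fix $k$. Let $\iota_i$ be a random variable between $1\{y_i<\hat f_k(x_i)\}$ and $1\{y_i\le\hat f_k(x_i)\}$, and put $\zeta_i=\iota_i-F_i(\hat f_k(x_i))$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(u(x_i))_i:u\in\mathcal U\}$. For bounded numbers $c_i$ that do not depend on the responses,*
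$$E\|\Pi(c_i\zeta_i)_i\|_n^2\le C\Big(\frac Sn+\frac{t_n^2}n\sum_{i,j}|\Pi_{ij}|\Big).$$

*Proof* For $I\ni i$, define
$$\zeta_i^I=1\{y_i\le\hat f_k^I(x_i)\}-F_i(\hat f_k^I(x_i)).$$
This variable has mean zero given all responses other than $y_i$. Write $\zeta_i=\zeta_i^{\{i\}}+e_i$.

Fix $i\ne j$ and let $I=\{i,j\}$. The variable $\zeta_j^I$ does not depend on $y_i$, and $\zeta_i^I$ does not depend on $y_j$. Consequently,
$$E\,\zeta_i^{\{i\}}\zeta_j^{\{j\}}=E\,(\zeta_i^{\{i\}}-\zeta_i^I)(\zeta_j^{\{j\}}-\zeta_j^I).$$
On the event of Lemma 3, both $|e_i|$ and $|\zeta_i^{\{i\}}-\zeta_i^I|$ are at most
$$\kappa_i=1\{|y_i-\hat f_k^I(x_i)|\le2t_n\}+At_n ,$$
and similarly for $j$. Given the responses outside $I$, the variables $\kappa_i$ and $\kappa_j$ are independent with means at most $5At_n$. All variables are bounded and $n^{-2}\le t_n^2$. Therefore
$$|E\,\zeta_i^{\{i\}}\zeta_j^{\{j\}}|+|E\,e_ie_j|\le Ct_n^2 .$$
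Now expand $\|\Pi z\|_n^2=n^{-1}\sum_{i,j}\Pi_{ij}z_iz_j$ separately for $z_i=c_i\zeta_i^{\{i\}}$ and $z_i=c_ie_i$. The diagonal terms contribute at most $C\operatorname{tr}\Pi/n=CS/n$, and the result follows. ■

*Proof of Theorems 1 and 2* The bounds on $\hat f_k-f_k$ are in Lemmas 1 and 2. For the spacings, the right derivative of the objective along the path in (R3) is non-negative at zero. Hence, for variables $\iota_{ik}$ as in Lemma 4, and after replacing $u_k$ by $\tilde u_k$,
$$\mathbb P_n\sum_kW_k(\iota_k-\tau_k)(\tilde u_k-v)\le C/n. \tag{A6}$$
Let $\zeta_{ik}=\iota_{ik}-F_i(\hat f_k(x_i))$. Since the density is Lipschitz,
$$\iota_{ik}-\tau_k=p_k(x_i)\Delta_k(x_i)+O(\Delta_k(x_i)^2)+\zeta_{ik}.$$

Put $\bar u=\sum_l\theta_l\tilde u_l$. Then $|v-\bar u|\le C\delta_n|\tilde u|$, and at every point
$$\sum_kW_kp_k(\tilde u_k-\bar u)=0 .$$
Also $\Delta_k=\Delta_1+\tilde u_k+a_k$, where $a_k=s_k^\circ-s_k+u_k-\tilde u_k$. The common error $\Delta_1$ therefore cancels, and
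$$\sum_kW_kp_k\Delta_k(\tilde u_k-\bar u)=\sum_kW_kp_k(\tilde u_k-\bar u)^2+\sum_kW_kp_ka_k(\tilde u_k-\bar u).$$
Because $\tilde u_1=0$, the right-hand side is at least $c|\tilde u|^2-C|a||\tilde u|$.

The terms of (A6) involving $\zeta$ equal $\sum_{k,l}\mathbb P_n(c_{kl}\zeta_k\tilde u_l)$, where $c_{kl}=W_k\{1(k=l)-\tilde\theta_l\}$ is bounded and non-random. Their sum is at most $Z_n\|\tilde u\|_n$ in absolute value, where $Z_n=\sum_{k,l}\|\Pi(c_{kl}\zeta_k)\|_n$. Thus (A6) gives
$$\|\tilde u\|_n^2\le C\|\tilde u\|_n\big(\|a\|_n+\delta_n\|\Delta\|_n+Z_n\big)+C\,\mathbb P_n(|\tilde u||\Delta|^2)+C/n. \tag{A7}$$

For Theorem 1, $\Pi$ is block diagonal with blocks of bounded rank. The Cauchy–Schwarz inequality within each block gives $\sum_{i,j}|\Pi_{ij}|\le Cn$. Hence $Z_n=O_p(r_n+\delta_n^2\log n)$ by Lemma 4. Lemma 1 gives $\|a\|_n\le Cr_n$ and $\|\Delta\|_\infty^2\le C\delta_n^2\log n$. So (A7) yields $\|\tilde u\|_n=O_p(r_n+\delta_n^2\log n)$.

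For Theorem 2, the condition $\alpha>d/2$ implies that $\delta_n^2$ times any power of $\log n$ is $o(n^{-1/2})$. Since $\sum_{i,j}|\Pi_{ij}|\le n\sqrt S$, Lemma 4 gives $Z_n=O_p(r_n)$. Lemma 2 gives $\|a\|_n=O_p(r_n)$, $\delta_n\|\Delta\|_n=o(r_n)$ and
$$\mathbb P_n(|\tilde u||\Delta|^2)\le C\sqrt S\,\|\tilde u\|_n\,\delta_n^2(\log n)^2=o(r_n)\|\tilde u\|_n .$$
So (A7) yields $\|\tilde u\|_n=O_p(r_n)$.

In both cases, $\hat f_k-\hat f_1-s_k=\tilde u_k+a_k$, with $\|\tilde u\|_2\asymp\|\tilde u\|_n$ and $\|a\|_2=O_p(r_n)$. Taking differences in $k$ completes the proof. ■

*Proof of Proposition 1* Without (2), the problem separates over the fine cubes. Thus $\Lambda_Q(\tilde f-f^\circ)\le0$ for every $Q$, and (A3) gives uniform consistency. In particular, the fits do not cross with probability tending to one.

Condition on the numbers of observations in the fine cubes, which are all $\asymp M$ with probability tending to one. After rescaling, the cubes contain independent samples from one fixed linear QR model. By the joint asymptotic normality of regression quantiles (Koenker and Bassett 1978), the standardised error in the coefficients of $\tilde f_2-\tilde f_1$ has a non-degenerate normal limit, for any choice of minimisers. On each cube, the root mean squared spacing error therefore exceeds $cM^{-1/2}$ with probability at least $1/2$. The law of large numbers over the cubes completes the proof. ■

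*Proof of Theorem 3* Take $X$ uniform on the torus. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $z_k=\Phi^{-1}(\tau_k)$. It suffices to prove the two lower bounds separately.

The bound $cr_n$ is standard. Let $Y=\varrho(X)Z$ with $Z\sim N(0,1)$, so that $g_1=(z_2-z_1)\varrho$. For finite $\beta$, let $\varrho$ be one plus a sum of $J^d$ disjoint smooth bumps with heights $\pm c_0J^{-\beta}$. These laws belong to $\mathcal P_{\rm per}$, and the Kullback–Leibler divergences between samples are at most $Cc_0^2J^d$. The Varshamov–Gilbert bound and Fano's inequality give the claim for small $c_0$ (Tsybakov 2009, Chapter 2). For $\beta=\infty$, use the two constants $\varrho=1\pm c_0n^{-1/2}$.

We turn to the second bound. For a small constant $c_1$, put $\sigma=c_1\delta_n/\sqrt{\log n}$. Choose $\eta$ so that $(z_2-z_1)/\eta$ is an odd multiple of $\pi$ and
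$$\frac{c_1\sigma}{2\log n}\le\eta\le\frac{c_1\sigma}{\log n}.$$
Then $\eta^2\asymp\delta_n^2/(\log n)^3$.

*Step 1: two error laws.* Write $\vartheta(y)=(y-z_1)/\eta$. For $\nu\in\{-1,1\}$, let
$$\epsilon=Z+\frac{\pi\eta}2B,$$
where $Z\sim N(0,1)$, $B\in\{-1,1\}$ and $E(B|Z)=\nu\eta\cos\vartheta(Z)$. Summing over $B$ shows that $\epsilon$ has density
$$\bar\phi(y)\{1+\nu\eta\sin\vartheta(y)\},\qquad\bar\phi(y)=\tfrac12\{\phi(y-\pi\eta/2)+\phi(y+\pi\eta/2)\}.$$
This density and its derivative are bounded by one. Let $\bar\Phi$ be the distribution function of $\bar\phi$. Two integrations by parts show that the distribution function of $\epsilon$ is
$$\bar\Phi(y)-\nu\eta^2\bar\phi(y)\cos\vartheta(y)+O(\eta^3).$$
Since $\bar\Phi=\Phi+O(\eta^2)$, the $\tau_k$th quantile of $\epsilon$ is $z_k+O(\eta^2)$. Substituting this back shows that it equals
$$\bar\Phi^{-1}(\tau_k)+\nu\eta^2\cos\vartheta(z_k)+O(\eta^3).$$
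Here $\cos\vartheta(z_1)=1$ and $\cos\vartheta(z_2)=-1$. The first spacings of the two error laws therefore differ by at least $3\eta^2$.

*Step 2: a prior on the regression function.* Let $\chi_a$, $a\in(\mathbb Z/N\mathbb Z)^d$, be a smooth non-negative partition of unity on the torus, obtained by rescaling and translating one function. Choose it so that $\chi_a$ vanishes outside the open cube of side $2/N$ centred at $a/N$. At most $2^d$ of these functions are non-zero at any point. Put
$$m=\sigma\sum_a\xi_a\chi_a ,$$
with independent standard normal $\xi_a$. Then $\|m\|_{C^\alpha}\le C\sigma N^\alpha\max_a|\xi_a|$, which is at most one with probability tending to one if $c_1$ is small. On this event, both models $Y=m(X)+\epsilon$, with $\epsilon$ independent of $X$, belong to $\mathcal P_{\rm per}$.

Let $\nu$ be uniform on $\{-1,1\}$. We show that the mutual information $\mathsf I$ between $\nu$ and the sample tends to zero.

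*Step 3: additional information.* Reveal $y_i'=m(x_i)+Z_i$ and $B_i$ separately. We may write $B_i=\nu V_iE_i$. Here the $V_i$ are conditionally independent signs with means $\cos\vartheta(Z_i)$, and the $E_i$ are independent signs with mean $\eta$, independent of everything else.

Given $(x_i,y_i')_{i\le n}$, the vector $\xi$ is Gaussian with precision matrix
$$\mathrm{Id}+\sigma^2\sum_i\chi(x_i)\chi(x_i)^{\rm T}.$$
The sum has non-negative entries, and its row sums are $\sum_i\chi_a(x_i)$. These are all at most $CM$ with probability tending to one. Since $\sigma^2M\to0$, the conditional covariance of $\xi$ is then at least $\mathrm{Id}/2$.

On this design event, we can write $\xi=\xi'+\xi''/\sqrt2$, where $\xi''$ is standard normal and independent of $\mathcal G=((x_i,y_i')_{i\le n},\xi')$. We reveal $\mathcal G$, which is independent of $\nu$. Given $\mathcal G$ and $\xi''$, the $V_i$ are independent with means
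$$\cos\Big(\vartheta_i-\frac{\sigma}{\sqrt2\,\eta}\sum_a\xi_a''\chi_a(x_i)\Big), \tag{A8}$$
where each $\vartheta_i$ is determined by $\mathcal G$.

*Step 4: replacing noise by erasures.* We use the strong data-processing inequality for the binary symmetric channel (Ahlswede and Gács 1976). It states that if $V$ is a sign and $E$ is a sign of mean $\eta$ independent of $(\nu,V)$, then $\mathsf I(\nu;VE)\le\eta^2\,\mathsf I(\nu;V)$.

Apply this conditionally on $\mathcal G$ and on the outputs for all indices other than $i$. By the chain rule, the information about $\nu$ cannot decrease if $B_i$ is replaced by an output that reveals $\nu V_i$ with probability $\eta^2$ and otherwise reveals nothing. Making this replacement for each $i$ in turn, as in Polyanskiy and Wu (2020), gives
$$\mathsf I(\nu;B_1,\ldots,B_n\mid\mathcal G)\le\mathsf I\big(\nu;(\nu V_i)_{i\in\mathcal I}\mid\mathcal G,\mathcal I\big), \tag{A9}$$
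where $\mathcal I$ contains each index independently with probability $\eta^2$.

*Step 5: the retained observations form small clusters.* Join $i,j\in\mathcal I$ if $x_i$ and $x_j$ are within $2/N$ in the supremum distance on the torus. Put $L=\lceil\log n\rceil$. A component with at least $L$ points contains a tree on $L$ points. The expected number of such trees is at most
$$\binom nL L^{L-2}\eta^{2L}(4/N)^{d(L-1)}\le N^d(4^de\,M\eta^2)^L .$$
This tends to zero because $M\eta^2\to0$. We may therefore assume that all components have fewer than $L$ points.

Different components involve disjoint coordinates of $\xi''$ in (A8), so their sign vectors are independent given $(\mathcal G,\mathcal I)$. A single component involves $\ell\le2^dL$ coordinates. Their average $\bar\xi$ has law $N(0,1/\ell)$ and is independent of their deviations from it. Since $\sum_a\chi_a=1$, the average enters (A8) only as the common phase
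$$\Theta=\frac{\sigma\bar\xi}{\sqrt2\,\eta}.$$
For small $c_1$, we have $\operatorname{Var}\Theta\ge\sigma^2/(2^{d+1}\eta^2L)\ge6\log n$. By the Fourier series of the wrapped normal density, $\Theta$ modulo $2\pi$ is within $Cn^{-3}$ of uniform in total variation.

Adding $\pi$ to $\Theta$ reverses all the means (A8) in the component. If $\Theta$ were uniform, the sign vector of the component would therefore have the same law as its negative. Summing over at most $n$ components, the conditional laws of $(V_i)_{i\in\mathcal I}$ and $(-V_i)_{i\in\mathcal I}$ are within $Cn^{-2}$ in total variation.

Mutual information with a uniform bit is at most $\log2$ times the total variation distance between the two conditional laws. The excluded events have probability $o(1)$ and carry information at most $\log2$. By (A9), the information about $\nu$ in the sample tends to zero.

Every test of $\nu$ thus has error probability at least $1/2-o(1)$. By Step 1, an estimate of $g_1$ with $L_2$ error less than $\eta^2$ identifies $\nu$. The prior gives probability $1-o(1)$ to $\mathcal P_{\rm per}$, which completes the proof. ■

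*Proof of Corollary 1* Use $\int\hat g_1$ and Theorem 1 with $\beta=\infty$. If $\alpha>d/2$, then $\delta_n^2\log n=o(n^{-1/2})$. If $\alpha<d/2$, then $\sqrt n\,\delta_n^2/(\log n)^3\to\infty$, and the last assertion of Theorem 3 applies. ■

*Proof of Proposition 2* Suppose that functions $b_m+G_m$ of the stated form, with bandwidths $h_m$, converge uniformly to $g$. Along a subsequence, $b_m\to b\le\min g<g(0)$, and either $h_m$ is bounded away from zero or $h_m\to0$.

In the first case, the total weights are bounded, so the functions $G_m''$ are uniformly bounded. All centres are non-negative, so $G_m'(0)\ge0$. In the limit, $g(x)\ge g(0)-Cx^2$, which contradicts $g'(0)<0$.

In the second case, let $\mu_m$ put mass $w_j$ at $x_j/h_m$. Every interval of length one has $\mu_m$-mass at most $e\|G_m\|_\infty$. A subsequence therefore converges vaguely to a measure $\mu$ on $[0,\infty)$ with uniformly bounded mass on unit intervals, and
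$$\int e^{-(t-z)^2}\mu(dz)=\lim_mG_m(h_mt)=g(0)-b>0\quad\text{for all }t\ge0 .$$
The left-hand side is analytic in $t$, so the identity holds on the whole real line. But it tends to zero as $t\to-\infty$, which is a contradiction. ■
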